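\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand\Q{\mathbb Q}
\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\FF{\mathbb F}
\newcommand\PP{\mathbb P}
\renewcommand\t{\mathbf{t}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\ii{\mathrm{i}}
\newcommand\al{\alpha}
\newcommand\ep{\varepsilon}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cO{\mathcal O}
\newcommand\cT{\mathcal T}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator\Aut{Aut}
\DeclareMathOperator\Sp{Sp}
\DeclareMathOperator\adj{adj}
\DeclareMathOperator\diag{diag}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{df}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
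\newtheorem{ex}[prop]{Example}

\title[Determinantal formulas of minimal size]{Determinantal formulas of minimal size for Gaussian quadrature rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a non-degenerate measure on the real line, the pairs of nodes of the minimal quadrature rules of degree $2d$ are the zeros of a bivariate polynomial $F$ of degree $2d$. Blekherman, Kummer, Riener, Schweighofer and Vinzant wrote $(\x-\y)F$ as the determinant of a real symmetric linear matrix of size $2d+1$. They left open whether $F$ itself has such a formula, with semidefinite linear coefficients, that is easy to calculate from the moments. We give a closed \emph{Hermitian} formula for $F$ of the minimal size $2d$, which only requires factoring one polynomial of degree $2d$. For \emph{real symmetric} formulas of any size with semidefinite linear coefficients, and algebraically independent moments, we determine exactly the degree of the equations that must be solved in addition to taking radicals. Radicals suffice if and only if $d\le2$. The degree is $6$ for $d=3$, $8$ for $d=4$ and $496$ for $d=5$, and it grows like $2^{d^2-3d+O(1)}$.
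\end{abstract}
\maketitle

\section{Introduction}

Let $\mu$ be a positive Borel measure on $\R$ whose moments $m_k=\int\t^k\,d\mu$ are finite up to degree $2d$. A \textbf{quadrature rule} of degree $2d$ writes integration against $\mu$, on polynomials of degree at most $2d$, as a positive combination of evaluations at finitely many \textbf{nodes}. Following \cite{bkrsv}, we allow the node $\infty$, where evaluation returns the coefficient of $\t^{2d}$. The measure is \textbf{non-degenerate} in degree $d$ if the Hankel matrix $M_d=(m_{j+k-2})_{1\le j,k\le d+1}$ is positive definite. In that case at least $d+1$ nodes are needed. The rules with exactly $d+1$ nodes are called \emph{Gaussian}, and they form a one-parameter family.

Consider the $d\times d$ matrices
\[
M=M_{d-1}=(m_{j+k-2}),\qquad M'=(m_{j+k-1}),\qquad M''=(m_{j+k}),
\]
and put $e=(0,\dots,0,1)^T\in\R^d$, $w_\infty=\det M_d/\det M$ and
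\begin{equation}\label{eq:F}
F\ =\ \det\bigl(\x\y M-(\x+\y)M'+M''\bigr).
\end{equation}
The main theorem of Blekherman, Kummer, Riener, Schweighofer and Vinzant \cite[Theorem~4]{bkrsv} says that real numbers $x,y$ are two different nodes of one Gaussian rule if and only if $F(x,y)=0$, and that, up to a constant factor,
\begin{equation}\label{eq:old}
(\x-\y)\cdot F\ =\ \det\begin{pmatrix}
(\x-\y)/w_\infty&e^T&e^T\\ e&\x M-M'&0\\ e&0&-\y M+M'
\end{pmatrix}.
\end{equation}
This turns the search for nodes into a generalized eigenvalue problem. One would like to remove the factor $\x-\y$, and with it one row and one column.

\begin{df}
A \textbf{semidefinite symmetric representation} of $F$ is an identity $F=c\cdot\det(\x A+\y B+C)$, where $c\in\R\setminus\{0\}$ and $A,B,C$ are real symmetric matrices of the same size with $A$ and $-B$ positive semidefinite.
\end{df}

The size of a linear representation is at least $\deg F=2d$. It is shown in \cite[Remark~15]{bkrsv}, using the Helton--Vinnikov theorem \cite{hv}, that a semidefinite symmetric representation of size $2d$ exists. That remark leaves open whether one can be calculated easily from the moments. In this paper we show that there is a short formula if Hermitian matrices are allowed, and we measure exactly how hard the real symmetric problem is.

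\begin{df}
Let $N\ge1$ and $\Bbbk=\Q(m_0,\dots,m_{2d})$. A set of complex numbers is \textbf{$N$-solvable} if it lies in the last field of a tower $\Bbbk=\Bbbk_0\subset\Bbbk_1\subset\dots\subset\Bbbk_n\subset\C$ in which every step either has degree at most $N$ or adjoins a radical of arbitrary order.
\end{df}

Thus $1$-solvable means expressible by radicals in the moments. In general we may also solve any finite number of polynomial equations, or eigenvalue problems, of size at most $N$. Put
\[
r=\begin{cases}\binom{d-1}2&d\text{ even},\\[2pt] \binom{d-1}2-1&d\ge3\text{ odd},\end{cases}
\qquad\qquad
\nu(d)=\begin{cases}1&d\le2,\\ 2d&d=3,4,\\ 2^{r-1}(2^r-1)&d\ge5.\end{cases}
\]
For $d=3,4,5,6$ the values of $\nu(d)$ are $6$, $8$, $496$ and $523776$.

\begin{thm}\label{thm:main}
Let $\mu$ be a measure on $\R$ that is non-degenerate in degree $d\ge1$.
\begin{itemize}
\item[(a)] Choose a monic $h\in\C[\t]$ with $F(\t,\t)=\det(M)\,h\bar h$, and define $Z\in\C^{d\times d}$ by
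\[
\frac{F(\x,\y)/\det(M)-h(\x)\bar h(\y)}{\ii\,(\x-\y)}\ =\ \sum_{j,k=1}^dZ_{jk}\,\x^{j-1}\y^{k-1}.
\]
Then $Z$ is Hermitian and invertible, and with $R=w_\infty Z^{-1}$ we have
\[
F\ =\ \frac{(-1)^d}{\det M}\cdot\det\begin{pmatrix}\x M-M'&R\\ R&-\y M+M'\end{pmatrix}.
\]
\item[(b)] Suppose that $m_0,\dots,m_{2d}$ are algebraically independent over $\Q$. Then $F$ has a semidefinite symmetric representation, of some size, with $N$-solvable entries if and only if $N\ge\nu(d)$. In that case it has one of size $2d$.
\end{itemize}
\end{thm}

Part (a) improves \eqref{eq:old} to a Hermitian representation of $F$ itself, of the least possible size. Its entries are $2d$-solvable. The hypothesis of (b) holds for almost all moment vectors, so its lower bound applies to any formula that is meant to work for all measures. In particular, for $d\ge3$ no semidefinite symmetric representation of $F$ is given by radicals in the moments. For $d\ge5$ one has to solve an equation of degree at least $2^{d^2-3d-2}$. In this sense the extra factor in \eqref{eq:old} cannot be avoided, however large the matrices are.

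Later work on \cite{bkrsv} has treated several prescribed nodes \cite{nz} and matrix-valued measures \cite{zz}. To our knowledge the question above has remained open. The \emph{existence} of definite Hermitian representations of hyperbolic curves is well known, and there are general algorithms for them. Those of \cite{pv,pssv} split the intersection of the curve with an interlacing curve into conjugate halves, and that of \cite{gkvw} factors a matrix polynomial. The choice of $h$ is a splitting of the same kind. What is new in (a) is the closed formula.

The link between symmetric representations and theta characteristics is classical; see \cite{be2}, as well as \cite{psv} for computations and \cite{ii} for fields of definition. Deciding solvability by monodromy goes back to Jordan; see \cite{har}. The monodromy of the family of all smooth plane curves is known \cite{be1}. Our curves depend on only $2d$ parameters, so their monodromy has to be computed separately. One must also show that \emph{no} relevant theta characteristic escapes it.

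We prove part (a) in Section~\ref{sec:herm}. The upper bound in (b) is proved in Section~\ref{sec:sym} and the lower bound in Section~\ref{sec:mon}. In Section~\ref{sec:other} we discuss the hypotheses of (b).

\section{Hermitian Determinantal Representation}\label{sec:herm}

In this section we prove Theorem~\ref{thm:main}(a). Let $\psi=(1,\t,\dots,\t^{d-1})^T$. Let $p$ be the monic orthogonal polynomial of degree $d$ for $\mu$, so that $\int p\psi\,d\mu=0$ and $\int p^2d\mu=w_\infty$. Its roots $s_1,\dots,s_d$ are real and distinct \cite{sze}. The companion matrix $J$ of $p$ satisfies
\begin{equation}\label{eq:comp}
\t\psi=J\psi+p\,e .
\end{equation}
Multiply \eqref{eq:comp} by $\psi^T$, or by its own transpose, and integrate. This gives
\begin{equation}\label{eq:MM}
M'=JM,\qquad M''=M'M^{-1}M'+w_\infty ee^T .
\end{equation}
We first identify $F$ with a multiple of the Christoffel--Darboux kernel of $\mu$.

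\begin{lem}\label{lem:CD}
Let $f=\t-w_\infty e^T(\t M-M')^{-1}e\in\R(\t)$. Then
\[
\frac{F}{\det M}\ =\ p(\x)p(\y)+w_\infty\,\psi(\x)^TM^{-1}\psi(\y)\ =\ p(\x)p(\y)\,\frac{f(\x)-f(\y)}{\x-\y}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:MM}, the matrix in \eqref{eq:F} equals $(\x-J)M(\y-J)^T+w_\infty ee^T$. By \eqref{eq:comp}, $(\t-J)^{-1}e=\psi/p$. The first equality is now the formula for the determinant of a rank one update. For the second, note that $(\t M-M')^{-1}e=M^{-1}\psi/p$ and
\[
(\y M-M')^{-1}-(\x M-M')^{-1}=(\x-\y)\,(\x M-M')^{-1}M(\y M-M')^{-1}.\qedhere
\]
\end{proof}

In particular $F(\t,\t)/\det M$ is monic of degree $2d$ and positive on $\R$. So a polynomial $h$ as in the theorem exists: take one root from each conjugate pair.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The numerator in the definition of $Z$ vanishes for $\x=\y$ and has degree at most $d$ in each variable, so $Z$ is well defined. The quotient is unchanged if we conjugate its coefficients and exchange $\x$ and $\y$. Hence $Z$ is Hermitian.

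Write $h=p+\eta^T\psi$ with $\eta\in\C^d$. By \eqref{eq:comp} and Lemma~\ref{lem:CD}, the definition of $Z$ reads
\begin{multline*}
\ii\,\psi(\x)^T(J^TZ-ZJ)\psi(\y)+\ii\,p(\x)e^TZ\psi(\y)-\ii\,\psi(\x)^TZe\,p(\y)\\
=\ \psi(\x)^T(w_\infty M^{-1}-\eta\eta^*)\psi(\y)-p(\x)\eta^*\psi(\y)-\psi(\x)^T\eta\,p(\y).
\end{multline*}
The entries of $\psi$ together with $p$ are linearly independent. Therefore $\eta=\ii Ze$ and
\begin{equation}\label{eq:Z}
\ii\,(J^TZ-ZJ)=w_\infty M^{-1}-Zee^TZ .
\end{equation}
If $Z\xi=0$, then \eqref{eq:Z} gives $\xi^*M^{-1}\xi=0$ and so $\xi=0$. Thus $Z$ is invertible. Multiplying \eqref{eq:Z} by $R$ on both sides and dividing by $w_\infty$, we obtain
\begin{equation}\label{eq:R}
RM^{-1}R+\ii\,(JR-RJ^T)=w_\infty ee^T .
\end{equation}

Put $u=(\x+\y)/2$, $z=(\x-\y)/2$ and $P=uM-M'$. By \eqref{eq:MM} and \eqref{eq:R},
\[
(P+\ii R)M^{-1}(P-\ii R)=PM^{-1}P+RM^{-1}R+\ii\,(JR-RJ^T)=u^2M-2uM'+M''.
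\]
With the unitary matrix $U=\frac1{\sqrt2}\left(\begin{smallmatrix}I&\ii I\\ I&-\ii I\end{smallmatrix}\right)$ we have
\begin{equation}\label{eq:U}
U\begin{pmatrix}\x M-M'&R\\ R&-\y M+M'\end{pmatrix}U^*=\begin{pmatrix}zM&P+\ii R\\ P-\ii R&zM\end{pmatrix}.
\end{equation}
Taking a Schur complement, the determinant of the right side is
\[
\det(M)\det\bigl(z^2M-u^2M+2uM'-M''\bigr).
\]
Since $u^2-z^2=\x\y$, this equals $(-1)^d\det(M)\,F$.
\end{proof}

\begin{rem}
Fix $y\in\R$ with $p(y)\neq0$. By another Schur complement, the remaining $d$ nodes of the Gaussian rule through $y$ are the solutions of
\[
\det\bigl(\x M-M'+R\,(yM-M')^{-1}R\bigr)=0 .
\]
This is a Hermitian generalized eigenvalue problem whose leading matrix $M$ is positive definite and independent of $y$. The matrix $R$ is computed once and serves for all $y$.
\end{rem}

\begin{rem}
A formula of this shape cannot avoid the factorization of $F(\t,\t)$. If it holds for some Hermitian $R$, then setting $z=0$ in \eqref{eq:U} shows that $h=\det(\t M-M'+\ii R)/\det M$ satisfies $F(\t,\t)=\det(M)h\bar h$.
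\end{rem}

\begin{ex}[Normal Distribution, $d=2$]
The moments are $1,0,1,0,3$. Hence $M=I$, $w_\infty=2$ and $F=\x^2\y^2-(\x-\y)^2+3$. Since $F(\t,\t)=\t^4+3$, we may take $h=\t^2+\ii\sqrt3$. The polynomial defining $Z$ is $2\zeta\x+2\bar\zeta\y$ with $\zeta=(\sqrt3+\ii)/2$, and we obtain
\[
F=\det\begin{pmatrix}\x&-1&0&\bar\zeta\\ -1&\x&\zeta&0\\ 0&\bar\zeta&-\y&1\\ \zeta&0&1&-\y\end{pmatrix}.
\]
For $y=0$ the determinant is $3-\x^2$, which gives the rule with nodes $0,\pm\sqrt3$.\hfill$\diamond$
\end{ex}

\section{Symmetric Determinantal Representations}\label{sec:sym}

In this section and the next, the moments are algebraically independent. For $d=1$ the matrix $R$ in Theorem~\ref{thm:main}(a) is a real number given by a square root, which proves (b). So we assume $d\ge2$. We attach a theta characteristic to each representation and deduce the upper bound.

Let $\cH$ be the set of rational functions $\t+p_1/p_2$ with $2d$ distinct finite critical values, where $p_2\in\C[\t]$ is monic and squarefree of degree $d$ and $\deg p_1<d$. It is a Zariski open subset of $\C^{2d}$, defined over $\Q$. By Riemann's existence theorem it is nonempty, and it parametrizes the simply branched covers $\PP^1\to\PP^1$ of degree $d+1$ that are unramified over $\infty$, with one marked point over $\infty$. Taking critical values makes $\cH$ a connected finite covering of the space of $2d$-element subsets of $\C$.

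Let $\tilde p$ be the monic orthogonal polynomial of degree $d-1$. The function of Lemma~\ref{lem:CD} is
\[
f=\t-\frac{w_\infty}{\int\tilde p^{\,2}d\mu}\cdot\frac{\tilde p}{p}.
\]
The Euclidean algorithm recovers the three-term recurrence of $\mu$ from $f$. So $m_0$ and the $2d$ coefficients of $f$ generate $\Bbbk$. They are therefore algebraically independent, and $f$ is a generic point of $\cH$.

Let $X\subset\PP^1\times\PP^1$ be the curve $F=0$, of bidegree $(d,d)$. By Lemma~\ref{lem:CD}, the union of $X$ and the diagonal is the curve $f(x)=f(y)$. As the critical values are distinct, the only singularities of this union are ordinary double points $(c,c)$, where $c$ is a critical point of $f$. Thus $X$ is smooth, and hence connected. The involution $\sigma(x,y)=(y,x)$ of $X$ has the set $\Sigma$ of these $2d$ points as its fixed points. The quotient $Y=X/\sigma$ is the smooth plane curve of degree $d$ obtained by using $\x\y$ and $\x+\y$ as coordinates in \eqref{eq:F}. Its genus is $\binom{d-1}2$. Let $\pi\colon X\to Y$ be the quotient map.

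Put $V=H_1(X,\FF_2)$ and $W=H_1(Y,\FF_2)$, with intersection forms $\ip\cdot\cdot$. We identify these spaces with the groups of $2$-torsion line bundles. Since $\pi$ is ramified, $\pi_*\colon V\to W$ is surjective and $\pi^*$ is injective on line bundles. Moreover,
\begin{equation}\label{eq:pi}
\pi^*\pi_*=1+\sigma,\qquad \pi_*\pi^*=0,\qquad \ip{\pi^*u}{v}=\ip{u}{\pi_*v}.
\end{equation}
We write $\bar v=\pi_*v$. Note that $\ip{v}{\sigma v}=\ip{v}{\pi^*\bar v}=\ip{\bar v}{\bar v}=0$.

If $L$ is a line bundle on $X$ with $\sigma^*L\cong L$, then $\sigma$ lifts to an involution of $L$, unique up to sign. The lift acts by $\pm1$ on the fibers over $\Sigma$. This gives an unordered partition of $\Sigma$ into two parts, the \emph{sign partition} of $L$. One part is empty exactly when $L$ is pulled back from $Y$ (compare \cite{mu2}).

A \emph{theta characteristic} on a curve is a square root $\theta$ of the canonical bundle. It is \emph{non-effective} if $h^0(\theta)=0$. By \cite{mu1}, the rule $q_\theta(v)=h^0(\theta\otimes v)+h^0(\theta)\bmod2$ is a bijection from theta characteristics to quadratic forms $q$ satisfying $q(v+v')=q(v)+q(v')+\ip{v}{v'}$. This bijection is locally constant in families, and the Arf invariant of $q_\theta$ is $h^0(\theta)\bmod 2$. The group $\Aut(\C/\Bbbk)$ acts compatibly on all these objects, and we call this the Galois action.

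The symmetric matrix in \eqref{eq:F} is linear on the plane containing $Y$. Its cokernel, suitably twisted, is a Galois invariant non-effective theta characteristic $\theta_Y$ \cite[Proposition~4.2]{be2}. Let $q_Y$ be the corresponding form on $W$, which has Arf invariant $0$. For odd $d$, the bundle $\cO_Y((d-3)/2)$ is an effective Galois invariant theta characteristic. It differs from $\theta_Y$ by an invariant element $0\ne\ep_0\in W$. For even $d$ we put $\ep_0=0$. In both cases
\[
W'=\ep_0^\perp/\langle\ep_0\rangle
\]
is a symplectic space of dimension $2r$.

\begin{lem}\label{lem:normal}
From a semidefinite symmetric representation of $F$ of any size, one obtains by rational operations on the entries a representation by a real symmetric matrix
\begin{equation}\label{eq:normal}
\cL=\begin{pmatrix}\x A_1+C_1&D\\ D^T&-\y B_1+C_2\end{pmatrix}
\end{equation}
with $d\times d$ blocks and $A_1,B_1$ positive definite.
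\end{lem}

\begin{proof}
Suppose $0\ne\xi\in\ker(A-B)=\ker A\cap\ker B$. Then $C\xi\neq0$, because $F\neq0$. If $\xi^TC\xi\ne0$, complete $\xi$ to a basis by vectors in $(C\xi)^\perp$ and delete the first row and column of the pencil. If $\xi^TC\xi=0$, choose a basis $\xi,\xi',\dots$ in which all vectors but $\xi'$ lie in $(C\xi)^\perp$, and delete the first two rows and columns. Both operations preserve semidefiniteness and multiply the determinant by a nonzero constant.

We may therefore assume that $A-B$ is positive definite. The size is then $\deg F(\t,-\t)=2d$, and $\det(\x A+\y B)$ is a nonzero multiple of $\x^d\y^d$. Diagonalizing $A$ with respect to $A-B$ shows that $\ker B$ and $\ker A$ are complementary subspaces of dimension $d$. Choose bases for them.
\end{proof}

The coefficient of $\y^d$ in $F$ is $\det(M)p(\x)$, and $F$ is symmetric. So the determinants of the diagonal blocks in \eqref{eq:normal} are multiples of $p(\x)$ and $p(\y)$. Over $\R$ we can thus reach the form
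\begin{equation}\label{eq:diag}
\cL_D=\begin{pmatrix}\x I-S&D\\ D^T&-\y I+S\end{pmatrix},\qquad S=\diag(s_1,\dots,s_d).
\end{equation}

\begin{lem}\label{lem:theta}
Every complex symmetric matrix $\cL$ of the form \eqref{eq:normal} whose determinant is a nonzero multiple of $F$ determines a non-effective theta characteristic $\theta_\cL$ on $X$, compatibly with the Galois action. If two such matrices $\cL_D$ and $\cL_{\tilde D}$ of the form \eqref{eq:diag} determine the same one, then $D_{jk}^2=\tilde D_{jk}^2$ for all $j,k$.
\end{lem}

\begin{proof}
Homogenize the first $d$ columns in $\x$ and the last $d$ columns in $\y$. This gives an exact sequence on $\PP^1\times\PP^1$,
\[
0\longrightarrow\cO(-1,0)^d\oplus\cO(0,-1)^d\longrightarrow\cO^{2d}\longrightarrow L\longrightarrow0 .
\]
Since $X$ is smooth, the matrix has corank one along $X$, and $L$ is a line bundle on $X$. Put $\theta_\cL=L(-1,-1)$. The sequence shows that $\theta_\cL$ has no cohomology and that $H^0(L)=\C^{2d}$.

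The sections of $L$ define a morphism $\kappa\colon X\to\PP^{2d-1}$ that sends a finite point to the kernel of $\cL$. The entries of $\adj\cL$ are sections of $\cO_X(d,d)$. They have no common zero at finite points. The remaining points of $X$ are $(\infty,s_j)$ and $(s_j,\infty)$. At $(\infty,s_j)$, the coefficient of $\x^d$ in the lower right block of $\adj\cL$ is $\det(A_1)\adj(-s_jB_1+C_2)$. This is nonzero because $s_j$ is a simple root of $p$. The points $(s_j,\infty)$ are treated in the same way. As $\cL$ is symmetric, $\adj\cL$ defines the composition of $\kappa$ with the quadratic Veronese map. Hence $L^2\cong\cO_X(d,d)$, and $\theta_\cL^2\cong\cO_X(d-2,d-2)$ is the canonical bundle.

An isomorphism between the cokernels for $\cL_D$ and $\cL_{\tilde D}$ acts on global sections and lifts to the two sequences. So $Q'\cL_D=\cL_{\tilde D}Q$ for constant invertible matrices $Q'$ and $Q=\diag(Q_1,Q_2)$. Comparing the coefficients of $\x$ and $\y$ gives $Q'=Q$. Then $Q_1$ and $Q_2$ commute with $S$, so they are diagonal. The off-diagonal blocks give $\tilde D=Q_1DQ_2^{-1}=Q_1^{-1}DQ_2$, and the claim follows.
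\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
Let $\Bbbk_1$ be the splitting field of $p(\t)F(\t,\t)$ over $\Bbbk$. It is $\nu(d)$-solvable, since $2d\le\nu(d)$ for $d\ge3$ and quartics are solvable by radicals.

Let $\Bbbk_2/\Bbbk_1$ be the finite extension cut out by the Galois action on $W'$. It is trivial for $d\le3$. For $d=4$ its group lies in the orthogonal group of $q_Y$, which is $O_6^+(2)\cong S_8$. For $d\ge5$ its group lies in $\Sp_{2r}(2)$, which acts faithfully on the $2^{r-1}(2^r-1)$ quadratic forms of Arf invariant $1$. In all cases the group embeds into $S_{\nu(d)}$, so $\Bbbk_2$ is $\nu(d)$-solvable.

The group $\Aut(\C/\Bbbk_2)$ acts unipotently on $W$. Consider the filtration $\pi^*W\subset\ker\pi_*\subset V$. Its first and last quotients are isomorphic to $W$. By \eqref{eq:pi}, $\ker\pi_*$ consists of the $\sigma$-invariant elements. Sign partitions therefore embed the middle quotient into $\FF_2^\Sigma$ modulo constants, on which the action is trivial. So $\Aut(\C/\Bbbk_2)$ acts through a $2$-group on $V$. It also acts through a $2$-group on the theta characteristics of $X$, since these form an affine space over $V$. Consequently they are all fixed by $\Aut(\C/\Bbbk_3)$, for a field $\Bbbk_3$ obtained from $\Bbbk_2$ by successive square roots.

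By \cite[Remark~15]{bkrsv} and Lemma~\ref{lem:normal}, there is a real matrix $D$ such that $\cL_D$ represents $F$. By Lemma~\ref{lem:theta}, every $D_{jk}^2$ is fixed by $\Aut(\C/\Bbbk_3)$ and so lies in $\Bbbk_3$. Thus $\cL_D$ has size $2d$ and $\nu(d)$-solvable entries.
\end{proof}

\section{Monodromy of the Symmetric Representations}\label{sec:mon}

In this section we prove the lower bound in Theorem~\ref{thm:main}(b), so we assume $d\ge3$. We produce elements of the Galois group by moving the critical values of $f$.

Let $\beta$ be a compactly supported homeomorphism of $\C$ that permutes the critical values. Suppose that it lifts to a homeomorphism $\tilde\beta$ of $\PP^1$ with $f\circ\tilde\beta=\beta\circ f$ and $\tilde\beta(\infty)=\infty$. An isotopy from the identity to $\beta$ then yields a loop in $\cH$, whose monodromy on $X$ is $\tilde\beta\times\tilde\beta$. Let $G$ be the group of these homeomorphisms of $X$. It commutes with $\sigma$.

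The set $\Sigma$ and the sets of theta characteristics of $X$ and $Y$ are fibers of finite \'etale covers of $\cH$ defined over $\Q$. The point $f$ is generic, and the monodromy group of such a cover is contained in the Galois group of its generic fiber (see \cite{har}). Hence
\begin{equation}\label{eq:galois}
\text{each element of $G$ acts on these three sets as some element of $\Aut(\C/\Bbbk)$ does.}
\end{equation}
In particular $G$ fixes $q_Y$ and $\ep_0$.

A Dehn twist about a curve of class $c$ acts on homology by the transvection $T_c(v)=v+\ip vc\,c$. For a quadratic form $q$ we have
\begin{equation}\label{eq:twist}
q\circ T_c=q+(1+q(c))\ip c\cdot .
\end{equation}

Take $d+1$ copies of the sphere, numbered $0,\dots,d$, and disjoint slits $I_1,\dots,I_d\subset\C$. Glue sheet $0$ crosswise to sheet $k$ along $I_k$, and mark the point $\infty$ of sheet $0$. This is a point of $\cH$. As $\cH$ is connected, our $f$ has such a description for suitable arcs $I_k$. The cover $X\to\PP^1$, $(x,y)\mapsto f(x)$, then has sheets $(i,j)$ with $0\le i,j\le d$ and $i\neq j$. Crossing $I_k$ applies the transposition $(0\,k)$ to both entries.

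Let $\lambda_k$ be a small loop around $I_k$. For $1\le i,j\le d$, let $\al_{ij}\in V$ be the class of the lift of $\lambda_j$ to sheet $(i,0)$. This lift and the lift of $\lambda_i$ to sheet $(0,j)$ bound an annulus, which for $i\ne j$ contains the sheet $(i,j)$. So $X$ consists of $2d$ spheres with holes, coming from the sheets $(i,0)$ and $(0,j)$, joined by $d^2$ tubes with cores $\al_{ij}$. We have
\begin{equation}\label{eq:alpha}
\sigma\al_{ij}=\al_{ji},\qquad \ip{\al_{ij}}{\al_{kl}}=0,\qquad \sum_{j=1}^d\al_{ij}=0 .
\end{equation}
Likewise $Y$ consists of $d$ spheres with holes, joined by tubes along the edges of the complete graph $K_d$. The cores are $\bar\al_{ij}=\bar\al_{ji}$ for $i\ne j$, while $\bar\al_{ii}=0$. They span a subspace $\Lambda=\Lambda^\perp$ of $W$. Intersection with the cores identifies $W/\Lambda$ with the cycle space $H_1(K_d,\FF_2)$.

The next lemma uses the three standard kinds of liftable braids (compare \cite{bw}). The \emph{pattern} of $v\in V$ is the set of pairs $(i,j)$ with $\ip v{\al_{ij}}=1$.

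\begin{lem}\label{lem:braids}
The group $G$ induces all permutations of $\Sigma$. For each $k$ it contains an element $\rho_k$ that acts on $V$ as the product of the $T_{\al_{ij}}$ with $k\in\{i,j\}$. There are also $G$-stable sets $\cA,\cB\subset V$ with the following properties.
\begin{itemize}
\item[(i)] $\cB$ is a single $G$-orbit. Each $b\in\cB$ is the class of the preimage of an arc in $Y$ joining two points of $\pi(\Sigma)$, and all pairs of points occur. Some element of $G$ acts as $T_b$ on $V$ and as the transposition of these two points on $\Sigma$. For all $i\ne j$, some $b\in\cB$ has pattern $\{i,j\}\times\{i,j\}$.
\item[(ii)] $\cA$ is a single orbit of the group generated by $G$ and $\sigma$. For $a\in\cA$, some element of $G$ acts on $V$ as $\tau_a=T_aT_{\sigma a}$, and hence on $W$ as $T_{\bar a}$. For all distinct $i,j,k$, some $a\in\cA$ has pattern $\{i,k\}\times\{j,k\}$.
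\item[(iii)] For each $a\in\cA$ there is $b\in\cB$ with $\ip ab=1$, and for each $b\in\cB$ there is such an $a\in\cA$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\delta$ be an arc joining two critical values, and let $E$ be a disc around it containing no others. Let $t_1,t_2$ be the transpositions of the sheets at its two ends, with sheets labeled along $\delta$. Put $n=1$, $2$ or $3$ according as $t_1,t_2$ are equal, disjoint, or have one letter in common. The $n$-th power of the half twist about $\delta$ fixes the pair $(t_1,t_2)$ under the Hurwitz action. So it lifts to an element $g\in G$ that is the identity outside the preimage of $E$.

The components of the preimage of $E$ in $X$ correspond to the orbits of $\langle t_1,t_2\rangle$ on ordered pairs. By the Riemann--Hurwitz formula, the orbits of size $2n$ give annuli and the others give discs. Each boundary circle of such an annulus covers $\partial E$ with degree $n$. Now $g^2$ lifts the $n$-th power of the twist about $\partial E$, so it is the square of a Dehn twist on each annulus. Therefore $g$ is isotopic to the product of the Dehn twists about the cores of the annuli. These cores are the circles contained in the preimage of $\delta$. We apply this to three arcs.

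For $\delta=I_k$ we have $n=1$. The cores are the $\al_{ij}$ with $k\in\{i,j\}$, and we obtain $\rho_k$. It exchanges the two points of $\Sigma$ over the ends of $I_k$.

Next let $\delta$ join an end of $I_i$ to an end of $I_j$ and otherwise avoid the slits. Then $n=3$, and there is one circle $b$. It runs through the six sheets with both entries in $\{0,i,j\}$. It is $\sigma$-invariant and contains two points of $\Sigma$, which $g$ exchanges. On each of the sheets $(i,0)$ and $(j,0)$ it crosses $\lambda_i$ and $\lambda_j$ once, which gives its pattern. The transpositions found so far generate the symmetric group of $\Sigma$.

Finally let $\delta$ run from an end of $I_i$ to an end of $I_j$, crossing $I_k$ once and otherwise avoiding the slits. In the labeling along the part between $I_k$ and $I_j$, the transpositions are $(k\,i)$ and $(0\,j)$, so $n=2$. There are two circles $a$ and $\sigma a$. Over that part of $\delta$, the circle $a$ lies on the sheets $\{i,k\}\times\{0,j\}$. Over the other part it lies on $\{i,0\}\times\{k,j\}$. Hence its pattern is $\{i,k\}\times\{j,k\}$.

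Fix one triple $i,j,k$, and let $\cA$ and $\cB$ be the orbits of these $a$ and $b$. A homeomorphism that permutes the slits lifts to an element of $G$ that permutes the indices of the $\al_{ij}$ in the same way. So all the stated patterns occur, and (i) and (ii) follow by conjugation. For (iii), we have $\rho_ib=b+\al_{ii}+\al_{ij}+\al_{ji}$ and therefore $\ip a{\rho_ib}=\ip ab+1$. Now use transitivity and the fact that $\sigma$ fixes every element of $\cB$.
\end{proof}

Let $\bar\cA=\pi_*\cA$. Let $\cT\subset\bar\cA$ be the set of elements whose image in $H_1(K_d,\FF_2)$ is a triangle. Since $\ip{\bar a}{\bar\al_{ij}}=\ip a{\al_{ij}+\al_{ji}}$, Lemma~\ref{lem:braids}(ii) shows that every triangle occurs. The element $\rho_i$ acts on $W$ as $\prod_{j\ne i}T_{\bar\al_{ij}}$. So for $c\in\cT$ over the triangle $ijk$,
\begin{equation}\label{eq:rho}
\rho_ic=c+\bar\al_{ij}+\bar\al_{ik},
\end{equation}
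which lies in $\cT$ over the same triangle.

\begin{lem}\label{lem:span}
We have $\cT^\perp=\bar\cA^\perp=\{0,\ep_0\}$. If $\ep_0\ne0$, then $\ip{\ep_0}{\bar\al_{ij}}=1$ for all $i\ne j$.
\end{lem}

\begin{proof}
Let $u\in\cT^\perp$. By \eqref{eq:rho}, $\ip u{\bar\al_{ij}}$ has the same value for all edges $ij$. Triangles span the cycle space, so $\cT$ and $\Lambda$ together span $W$. If the common value is $0$, it follows that $u=0$. Hence $\cT^\perp$ has at most one nonzero element. If it has one, the relation $\sum_{j\ne i}\bar\al_{ij}=0$ forces $d$ to be odd. On the other hand $\ep_0$ is fixed by $T_c$ for every $c\in\bar\cA$, so $\ep_0\in\bar\cA^\perp\subset\cT^\perp$. It is nonzero when $d$ is odd.
\end{proof}

Let $H\subset\Sp(V)$ be generated by the $\tau_a$ with $a\in\cA$, and let $\bar H$ be the group that it induces on $W'$. We use two results on finite groups.

The first is McLaughlin's classification \cite{mcl}. For $r\ge3$, an irreducible subgroup of $\Sp_{2r}(2)$ generated by transvections is $\Sp_{2r}(2)$, an orthogonal group $O^\pm_{2r}(2)$, or a symmetric group $S_n$ with $n\in\{2r+1,2r+2\}$. In the last case the module is the space of even weight vectors in $\FF_2^n$, taken modulo constants if $n$ is even, and the transvections are the transpositions.

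The second is that for $r\ge4$ the least index of a proper subgroup in the simple groups $\Sp_{2r}(2)$ and $\Omega^+_{2r}(2)$ is $2^{r-1}(2^r-1)$; see \cite{coo} and \cite[Table~5.2.A]{kl}.

\begin{lem}\label{lem:big}
For $d=4$ we have $\bar H\cong S_8$. For $d\ge5$, $\bar H$ is $\Sp_{2r}(2)$ or $O^+_{2r}(2)$. Thus for $d\ge4$, $\bar H$ has a unique minimal normal subgroup. It is non-abelian simple, has index at most $2$, and has no proper subgroup of index less than $\nu(d)$.
\end{lem}

\begin{proof}
Call $c,c'\in\bar\cA$ adjacent if $\ip c{c'}=1$. We first show that this graph is connected. Let $c,c'\in\cT$ lie over $ijk$ and $ijl$ with $k\neq l$. By \eqref{eq:rho}, $c$ is adjacent to one of $c'$ and $\rho_ic'$, and $\rho_kc$ is adjacent to the same one. So $c$ and $\rho_kc$ are connected. As $d\ge4$, this applies to every element of $\cT$ and every vertex of its triangle. In particular $c'$ and $\rho_ic'$ are connected, and hence so are $c$ and $c'$. It follows that $\cT$ lies in one component. An element of $\cT$ does not have the same intersection number with all $\bar\al_{ij}$, so it is neither $0$ nor $\ep_0$. By transitivity the same is true for every element of $\bar\cA$. By Lemma~\ref{lem:span}, each of them is then adjacent to an element of $\cT$.

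By Lemma~\ref{lem:span}, $\bar\cA$ spans $W'$. A nonzero $\bar H$-invariant subspace of $W'$ is therefore not orthogonal to some $c\in\bar\cA$. It then contains $c$, and by connectedness all of $\bar\cA$. So $\bar H$ is irreducible, and McLaughlin's classification applies.

Let $c\in\cT$ lie over $ijk$. By \eqref{eq:rho}, the four vectors $c,\rho_ic,\rho_jc,\rho_kc$ are pairwise orthogonal and have sum zero. They are distinct in $W'$, since each of their differences pairs nontrivially with an element of $\cT$ over some neighboring triangle. If $\bar H=S_n$, they correspond to four disjoint transpositions. Their sum is then a vector of weight $8$ that vanishes in the module. This forces $n=8$ and $r=3$, that is, $d=4$.

Finally, $T_c$ preserves $q_Y$, so $q_Y(c)=1$ for all $c\in\bar\cA$ by \eqref{eq:twist}. Suppose that $\bar H$ preserves a quadratic form $q'$ on $W'$. Then also $q'(c)=1$ for all $c\in\bar\cA$. Since $\bar\cA$ spans $\ep_0^\perp$, the pullback of $q'$ to $\ep_0^\perp$ agrees with $q_Y$. Hence $q_Y(\ep_0)=0$, and $q'$ has the same Arf invariant as $q_Y$, namely $0$. This excludes $O^-_{2r}(2)$. For $d=4$ the group $\bar H$ does preserve $q_Y$, which leaves $O_6^+(2)\cong S_8$.
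\end{proof}

A large group may still fix some theta characteristic. For even $d$, the bundle $\cO_X(\frac{d-2}2,\frac{d-2}2)$ is fixed by all of $G$. The next lemma shows that non-effective theta characteristics behave differently.

\begin{lem}\label{lem:key}
Let $q$ be the quadratic form of a non-effective theta characteristic $\theta$ on $X$. Then $q(a)=0$ for some $a\in\cA$. If $d=3$, then also $q(b)=0$ for some $b\in\cB$.
\end{lem}

\begin{proof}
Suppose that $q=1$ on $\cA$. Given $b\in\cB$, choose $a\in\cA$ with $\ip ab=1$. Then $a+b=T_ba\in\cA$, so $q(b)=q(a+b)+q(a)+1=1$. Thus if either assertion fails, then $q=1$ on $\cB$. We assume this from now on.

By \eqref{eq:pi}, the function $q\circ\pi^*$ is linear. Write $q(\pi^*u)=\ip\ep u$ with $\ep\in W$. Since $\ip v{\sigma v}=0$, we have
\begin{equation}\label{eq:eps}
q(v)+q(\sigma v)=q(\pi^*\bar v)=\ip\ep{\bar v}\qquad\text{for all }v\in V.
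\end{equation}

We claim that $\ep\ne0$. Otherwise $\sigma^*\theta\cong\theta$, and $\theta$ has a sign partition $\{\Sigma_+,\Sigma_-\}$. The holomorphic Lefschetz formula \cite{ab} says that the alternating trace of the lifted involution on the cohomology of $\theta$ is $(|\Sigma_+|-|\Sigma_-|)/2$. Since $h^0(\theta)=h^1(\theta)=0$, both parts have $d$ elements. By \eqref{eq:twist}, every $T_b$ with $b\in\cB$ fixes $\theta$. By Lemma~\ref{lem:braids}(i) and \eqref{eq:galois}, the partition is then invariant under every transposition of $\Sigma$. This is impossible, and the claim follows.

Given $a\in\cA$, choose $b\in\cB$ with $\ip ab=1$. Then $\tau_ab=b+\pi^*\bar a$ lies in $\cB$, and $\bar b=0$. Hence $\ip\ep{\bar a}=q(\tau_ab)+q(b)=0$. By Lemma~\ref{lem:span} we get $\ep=\ep_0$, and then \eqref{eq:eps} gives
\begin{equation}\label{eq:tour}
q(\al_{ij})+q(\al_{ji})=1\qquad\text{for all }i\ne j.
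\end{equation}
By \eqref{eq:twist} and \eqref{eq:alpha},
\[
q\circ\rho_i=q+\ip{v_i}\cdot,\qquad\text{where}\quad v_i=\sum_{(k,l):\ i\in\{k,l\}}\bigl(1+q(\al_{kl})\bigr)\al_{kl}.
\]
So $v_i$ is orthogonal to every $G$-stable set on which $q$ is constant.

If $q=1$ on $\cA$, pair $v_i$ with an element of $\cA$ of pattern $\{i,k\}\times\{j,k\}$. This gives $q(\al_{ij})=q(\al_{ik})$. Hence for $j\ne i$ the value $q(\al_{ij})\in\FF_2$ depends only on $i$. By \eqref{eq:tour} these $d\ge3$ values are pairwise different, a contradiction.

If $d=3$, pair $v_i$ with an element of $\cB$ of pattern $\{i,j\}\times\{i,j\}$. Together with \eqref{eq:tour} this gives $q(\al_{ii})=0$. Now $q$ is linear on the span of the $\al_{ij}$. So \eqref{eq:alpha} and \eqref{eq:tour} yield $0=\sum_{i,j}q(\al_{ij})=\binom32=1$ in $\FF_2$, again a contradiction.
\end{proof}

We can now complete the proof of the theorem.

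\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
Call a finite group $N$-solvable if it has a chain of subgroups descending to $1$ in which each member either has index at most $N$ in the previous one or contains its commutator subgroup. This property passes to subgroups and quotients. A non-abelian simple group with this property has a proper subgroup of index at most $N$.

Suppose that $F$ has a semidefinite symmetric representation with $N$-solvable entries, where $N<\nu(d)$. By Lemmas~\ref{lem:normal} and \ref{lem:theta}, there is a non-effective theta characteristic $\theta$ on $X$ whose class is fixed by the automorphisms of $\C$ over an $N$-solvable field. Let $q$ be its quadratic form. Conjugates and composita of $N$-solvable fields are $N$-solvable. Hence so is the Galois extension of $\Bbbk$ cut out by the action on the Galois orbit of $\theta$. If we first adjoin enough roots of unity, the radical steps of a tower become abelian extensions. So the group of this extension is $N$-solvable. By \eqref{eq:galois}, $G$ acts on the orbit $Gq$ through an $N$-solvable group.

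Let $d=3$. Number the six points of $\Sigma$, and choose $b_1,\dots,b_5\in\cB$ such that the arc of $b_i$ joins the $i$-th and $(i+1)$-st point. The preimages of two such arcs in general position cross once over a common end, and their other crossings are paired by $\sigma$. So $\ip{b_i}{b_j}=1$ exactly when $|i-j|=1$. The $T_{b_i}$ therefore satisfy the Coxeter relations of $S_6$. They do not all commute, so they generate a copy of $S_6$. As $N\le5$, its subgroup $A_6$ acts trivially on $Gq$. In particular $T_{b_1}T_{b_2}$ fixes every $q'\in Gq$. It permutes $b_1$, $b_2$, $b_1+b_2$ cyclically, so
\[
q'(b_1)=q'(b_2)=q'(b_1+b_2)=q'(b_1)+q'(b_2)+1=1 .
\]
Thus $q=1$ on $\cB=Gb_1$, contradicting Lemma~\ref{lem:key}.

Let $d\ge4$. For $v\in\ker\pi_*$ we have $\tau_av=v+\ip va\,\pi^*\bar a$, so $H$ acts trivially on $\ker\pi_*/\pi^*W$. The kernel of $H\to\bar H$ therefore acts unipotently on $V$, and is a $2$-group. Let $H_0$ be the kernel of the action of $H$ on $Gq$. The group $H/H_0$ is $N$-solvable, while $\bar H$ is not, by Lemma~\ref{lem:big}. So the image of $H_0$ in $\bar H$ is a nontrivial normal subgroup, and it has index at most $2$. Hence $H/H_0$ is a $2$-group, and every element of order $3$ in $H$ fixes $q$.

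Given $a\in\cA$, choose $a'\in\cA$ with $1=\ip{\bar a}{\bar a'}=\ip a{a'}+\ip a{\sigma a'}$. After replacing $a'$ by $\sigma a'$ if necessary, we have $\ip a{a'}=1$ and $\ip a{\sigma a'}=0$. The plane spanned by $a,a'$ is then non-degenerate and orthogonal to its image under $\sigma$. Consequently $\tau_a\tau_{a'}$ has order $3$ and permutes $a$, $a'$, $a+a'$ cyclically. As before, this gives $q(a)=1$. So $q=1$ on $\cA$, contradicting Lemma~\ref{lem:key}.
\end{proof}

\section{Other measures and other pencils}\label{sec:other}

It is natural to ask how far the hypotheses of Theorem~\ref{thm:main}(b) can be relaxed.

\begin{rem}
The lower bound is not caused by transcendental moments. Algebraic independence was used only to ensure that $f\in\cH$ and that \eqref{eq:galois} holds. By Hilbert's irreducibility theorem \cite[Chapter~3]{ser}, both remain true for all non-degenerate moment vectors in $\Q^{2d+1}$ outside a thin set. So the conclusion of Theorem~\ref{thm:main}(b) holds for these as well. Special measures may admit simpler formulas.
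\end{rem}

\begin{rem}
Semidefiniteness was used to reach the block form \eqref{eq:normal}. The lower bound does not extend to arbitrary complex symmetric pencils. Indeed, let $d$ be even, and split a Cholesky factor of $M$ into two $d\times\frac d2$ blocks $L_1,L_2$. Put $P=(L_1+\ii L_2)/\sqrt2$ and $Q=(L_1-\ii L_2)/\sqrt2$. Then $M=PQ^T+QP^T$, and a Schur complement gives
\[
F\ =\ \pm\det\begin{pmatrix}M''-(\x+\y)M'&\x P&\y Q\\ \x P^T&0&-I\\ \y Q^T&-I&0\end{pmatrix}.
\]
This formula has size $2d$ and needs only square roots, but it is neither real nor Hermitian. We make no claim about real symmetric pencils with indefinite linear coefficients.
\end{rem}

\end{document}
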